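# The Price of Consistency in Multi-Label Ranking: Impossibility and Optimal Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label ranking with $c$ labels, inconsistent pairwise losses often outperform consistent losses. Wu, Li, Xu and Zhu (2021) explained this by comparing upper bounds, and asked for a consistent loss with a tight generalization bound. We show that no consistent convex loss with $c$ outputs can match the learning guarantee of the pairwise loss. For every such loss and every decoder, there is an eight-dimensional linear problem on which the pairwise loss reaches ranking risk $40/c$, while the consistent loss has risk at least $1/5$ even with infinite data. For label-symmetric losses we determine the whole trade-off: if an asymptotic regret $\iota$ is tolerated, the best approximation factor relative to the pairwise loss is $\Theta(1/(\iota+1/c))$. A new family of losses, interpolating between the univariate and pairwise ones, attains it. Finally, with $\lceil\log_2c\rceil$ outputs per label, we construct a convex surrogate that is exactly consistent and has approximation factor $O(\log c)$.

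## 1 Introduction

Multi-Label Ranking (MLR) asks for a predictor that places the relevant labels of an instance above the irrelevant ones. Its standard measure, the (partial) ranking loss, is discontinuous, so algorithms minimize convex surrogates. The usual pairwise surrogates are not Fisher consistent [2], whereas some univariate ones are [3]. Yet the pairwise ones tend to win in experiments with linear models [1].

Wu et al. [1] attributed this to generalization. Their bound for the consistent univariate loss grows like $c$, against $\sqrt c$ for the pairwise loss. They left open whether some consistent loss has a tight bound. Upper bounds cannot tell whether the fault lies with the analysis, with one particular loss, or with consistency itself.

We prove that it lies with consistency. A learning guarantee has a risk term and a complexity term:
$$\text{ranking risk}\ \le\ \Gamma\cdot(\text{best pairwise risk in the class})+(\text{complexity term}).$$
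The pairwise loss has $\Gamma=1$. The complexity term is no obstacle, since it can be made independent of $c$. The obstacle is the *approximation factor* $\Gamma$, which more data cannot reduce.

A problem with one real feature shows the effect.

| $x$ | $-1$ | $-1/4$ | $1/4$ | $1$ |
|---|---|---|---|---|
| Relevant labels | all but 1 | only 1 | only 2 | all but 2 |
| Probability | $1/10$ | $2/5$ | $2/5$ | $1/10$ |

The scores $(3+4x,\,3-4x,\,0,\dots,0)$ have ranking risk below $1/(c-1)$. Now let $c\ge8$ and add label noise of order $1/c$. Then *every* consistent label-symmetric convex loss, minimized over affine predictors, gains nothing from the feature and ends with risk at least $0.16$ (Theorem 5).

Our contributions are the following.

1. **Impossibility.** Every consistent convex surrogate with $c$ outputs has $\Gamma\ge c/200$ for $c\ge64$ (Theorem 4). We assume no smoothness, symmetry, decomposability or existence of minimizers, and the decoder is arbitrary.
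2. **The optimal trade-off.** Among label-symmetric losses with asymptotic regret at most $\iota$, the best factor is $\Theta(1/(\iota+1/c))$ (Corollary 1).
3. **A way past the barrier.** A convex surrogate with $c\lceil\log_2c\rceil$ outputs is consistent and has $\Gamma=O(\log c)$ (Theorems 2 and 3).

**Table 1.** Main results. The first four rows have complexity term $O(\Lambda r/\sqrt n)$ in the notation of Section 4.2. The last two hold in the ranges given in Section 5.3.

| Surrogate | Outputs | Asymptotic regret | Factor $\Gamma$ |
|---|---|---|---|
| Pairwise $L_{pa}$ (baseline) | $c$ | positive | $1$ |
| Capped $L_1$ | $c$ | $0$ | $\le4c$ |
| Capped $L_m$ | $c$ | $\le4m/c$ | $\le4c/m$ |
| Multi-scale $L_{ms}$ | $c\lceil\log_2c\rceil$ | $0$ | $O(\log c)$ |
| Any convex | $d$ | $0$ | $\ge c/(100(d-c+2))$ |
| Any label-symmetric convex | $c$ | $\le\iota$ | $\ge1/(300(\iota+1/c))$ |

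The impossibility proof is a dimension count. Consistency uses up $c-2$ output directions to detect ties between labels, and a fixed-point argument builds useful features that the remaining directions cannot see.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 defines the losses and algorithms, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Consistency.** Gao and Zhou [2] and Dembczyński et al. [3] established the basic consistency results for MLR. Wu et al. [1] gave a necessary condition for reweighted univariate losses, and Mao et al. [4] proved $\mathcal H$-consistency bounds for general multi-label losses. Struminsky et al. [5] quantified the inconsistency of quadratic surrogates. Ramaswamy and Agarwal [6] and Finocchiaro et al. [7] showed that a consistent convex loss has large flats of distributions with a common minimizer. This yields lower bounds on the number of outputs, recently for the multi-label $F_1$ loss [8]. We borrow their flat argument and use it where consistent losses exist, to bound what those losses can learn.

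**Generalization analysis.** The polynomial dependence on $c$ in the complexity terms of [1, 9] has been reduced, in several settings to logarithmic factors [10, 11, 12]. Such bounds control the gap between empirical and expected risk and leave the risk term untouched. Our complexity terms follow from the standard stability analysis [13, 14].

**Restricted classes.** Ben-David et al. [15] compared binary surrogates by the error of their linear minimizers, and our factor $\Gamma$ follows that viewpoint. In their setting the hinge loss is both consistent and essentially optimal, so no conflict arises. Long and Servedio [16] showed that particular consistent multiclass losses can fail on linear classes where an inconsistent loss succeeds. To our knowledge, no earlier result separates all consistent convex losses with $c$ outputs from an inconsistent convex loss.

Our loss $L_1$ is a smoothed margin version of the threshold-optimized AUC loss of Lyu and Ying [17], and is of Fenchel–Young type [18]. The pair weights used in our analysis go back to the structural SVM for AUC [19]. The family $L_m$ and the multi-scale decoder appear to be new.

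## 3 Preliminaries

**Notations.** We write $[c]=\{1,\dots,c\}$ and $z_+=\max\{z,0\}$. The symbol $[\![\cdot]\!]$ is the indicator, $\mathbf 1_A$ is the indicator vector of $A$, and $\delta_y$ is the unit mass at $y$.

### 3.1 Problem Setting

Let $\mathcal Y$ consist of the vectors in $\{-1,+1\}^c$ that contain both signs. For $y\in\mathcal Y$, let $S_y^+$ and $S_y^-$ be its relevant and irrelevant labels, and put $\alpha_y=1/(|S_y^+||S_y^-|)$. Throughout, $p$ denotes a relevant label and $q$ an irrelevant one.

A *convex surrogate with $d$ outputs* is a loss $L:\mathbb R^d\times\mathcal Y\to[0,\infty)$, convex in its first argument, together with a decoder $\psi:\mathbb R^d\to\mathbb R^c$. If no decoder is named, it is the identity. The surrogate is *label-symmetric* if $d=c$ and $L(\pi v,\pi y)=L(v,y)$ for every permutation $\pi$ of the labels. The five losses compared in [1] are label-symmetric.

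### 3.2 Evaluation Measures

For scores $f\in\mathbb R^c$, the ranking loss, partial ranking loss and pairwise hinge loss are
$$L_r^{0/1}(f,y)=\alpha_y\sum_{p,q}[\![f_p\le f_q]\!],\qquad L_{pr}^{0/1}(f,y)=\alpha_y\sum_{p,q}\Big([\![f_p<f_q]\!]+\tfrac12[\![f_p=f_q]\!]\Big),$$
$$L_{pa}(f,y)=\alpha_y\sum_{p,q}(1-f_p+f_q)_+ .$$
They satisfy $L_{pr}^{0/1}\le L_r^{0/1}\le L_{pa}$.

### 3.3 Risk and Regret

Under a distribution $P$ of $(x,y)$, we denote the expected losses by $R^r$, $R^{pr}$, $R_{pa}$ and $R_L$. A regret $\mathrm{Reg}$ is a risk minus its infimum over all measurable predictors.

For a measure $Q$ on $\mathcal Y$, let $R_L(v|Q)=\sum_yQ(y)L(v,y)$. Its infimum is $R_L^*(Q)$, and $\mathrm{Reg}_L(v|Q)$ is the difference of the two. Put $\Delta_j(Q)=\sum_{y:y_j=+1}\alpha_yQ(y)$. Ranking $i$ above $j$ costs $\Delta_j-\Delta_i$ more than the opposite order. Hence sorting by $\Delta$ is optimal [2, 3], and
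$$\mathrm{Reg}^{pr}(f|Q)=\sum_{i\ne j}(\Delta_j-\Delta_i)_+\Big([\![f_i>f_j]\!]+\tfrac12[\![f_i=f_j]\!]\Big).\tag{1}$$

**Definition 1 (Inconsistency).** The *inconsistency*, or asymptotic regret, of a surrogate is the supremum of $\limsup_n\mathrm{Reg}^{pr}(\psi(v_n)|Q)$ over all distributions $Q$ and all sequences with $\mathrm{Reg}_L(v_n|Q)\to0$. The surrogate is *consistent* if this supremum is $0$.

**Definition 2 (Approximation factor).** An *affine minimizing sequence* is a sequence of affine predictors $v_n$ whose surrogate risk tends to its infimum over affine predictors. The factor $\Gamma$ of a surrogate is the smallest number such that
$$\limsup_nR^{pr}(\psi\circ v_n)\le\Gamma\inf_{f\text{ affine}}R_{pa}(f)$$
for every finitely supported $P$ with Euclidean features and every affine minimizing sequence.

## 4 Methods

### 4.1 Surrogate Losses

We use the modified Huber loss [20], scaled as
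$$\ell(z)=\max_{a\in[0,1]}\{a(1-z)-a^2\}.$$
It equals $0$ for $z\ge1$, $(1-z)^2/4$ for $|z|\le1$, and $-z$ for $z\le-1$. For $m\in[c]$, the *capped pairwise loss* is
$$L_m(f,y)=\alpha_y\min_{t\in\mathbb R^c}\Big\{m\sum_{j=1}^c\ell\big(y_j(f_j-t_j)\big)+\sum_{p,q}(t_q-t_p)_+\Big\}.\tag{2}$$
Each label pays a univariate loss relative to its own threshold, and the thresholds pay a pairwise penalty. In the dual, pairs receive weights in $[0,1]$ and the total weight at each label is capped at $m$.

The *multi-scale loss* uses several caps at once. Fix an integer $s\ge2$, and put $H=\lceil\log_sc\rceil$ and $m_h=s^h$. For $v=(f^0,\dots,f^{H-1})\in\mathbb R^{Hc}$, let
$$L_{ms}(v,y)=\sum_{h=0}^{H-1}L_{m_h}(f^h,y).$$
Its decoder $\psi_{ms}$ has three steps.

1. Let $\rho_h(j)$ be the position of $j$ when $f^h$ is sorted in decreasing order, with ties broken by index.
2. Draw an arc $i\to j$ if $\rho_0(i)<\rho_0(j)$, or if $\rho_h(j)-\rho_h(i)\ge2m_h$ for some $h\ge1$.
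3. The strongly connected components are intervals of $\rho_0$. Order the components by $\rho_0$ and the labels within each by $\rho_{H-1}$. Output distinct scores in this order.

**Computation.** Problem (2) is a total-variation problem, solvable by bisection on the thresholds [21]. Each step minimizes over $A\subseteq[c]$ an additive function plus $|S_y^+\setminus A|\,|S_y^-\cap A|$. The last term depends on only two counts, so one scan of the sorted scores suffices. The cost is one sort and $O(c)$ per bit of accuracy. The decoder takes $O(Hc)$ time after sorting, since prefix maxima and suffix minima of the $\rho_h$ locate the component boundaries.

### 4.2 Learning Algorithms

Let $\Phi$ map instances into a Hilbert space, with $\|\Phi(x)\|\le r$. As in [1], let $f_W(x)=W^\top\Phi(x)$ and let $\|W\|$ be the Frobenius norm. Given $n$ i.i.d. examples and $\Lambda>0$, define
$$\mathcal A^m:\quad\min_W\ \frac1n\sum_{i=1}^nL_m(f_W(x_i),y_i)+\lambda_m\|W\|^2,\qquad\lambda_m=\frac{2mr}{c\Lambda\sqrt n}.$$
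The algorithm $\mathcal A^{ms}$ runs $\mathcal A^{m_h}$ for every $h$ and decodes with $\psi_{ms}$. This is regularized empirical risk minimization for $L_{ms}$. We compare both algorithms with $\mathrm{OPT}=\inf_{\|W\|\le\Lambda}R_{pa}(f_W)$.

## 5 Theoretical Analyses

Inconsistency measures what a surrogate loses when the class is unrestricted. The factor $\Gamma$ measures what it loses when the class is linear. We bound both for our losses, and then show that they cannot both be small with about $c$ outputs.

### 5.1 Generalization Analyses

**Lemma 1 (Properties of the capped losses).** The minimum in (2) is attained. The loss $L_m$ is convex, label-symmetric and $(\sqrt8\,m/c)$-Lipschitz in the Euclidean norm. For $m=1$, some constant vector $t$ is optimal.

**Lemma 2 (Comparison with the ranking and pairwise losses).** For all $f$, $v$ and $y$,
$$L_m(2f,y)\le2L_{pa}(f,y),\qquad L_r^{0/1}(f,y)\le\frac{2c}mL_m(f,y),\qquad L_r^{0/1}(\psi_{ms}(v),y)\le38s\,L_{ms}(v,y).$$

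The last inequality has no factor of $c$. The reason is that a label lying in about $m$ misordered pairs can be charged to the scores with cap $m$.

**Theorem 1 (Learning guarantee of $\mathcal A^m$).** The loss $L_m$ has $\Gamma\le4c/m$. For every $P$, the output $\hat f$ of $\mathcal A^m$ satisfies
$$\mathbb E\,R^r(\hat f)\le\frac{4c}m\,\mathrm{OPT}+\frac{32\Lambda r}{\sqrt n}.$$

**Theorem 2 (Learning guarantee of $\mathcal A^{ms}$).** The multi-scale surrogate has $\Gamma\le76sH$. For every $P$, the decoded output $\hat f$ of $\mathcal A^{ms}$ satisfies
$$\mathbb E\,R^r(\hat f)\le76sH\,\mathrm{OPT}+\frac{1216\,s\Lambda r}{\sqrt n}.$$

The proofs are in Appendix A. The choice $s=2$ gives $\Gamma=O(\log c)$. The choice $s=\lceil\sqrt c\rceil$ gives $\Gamma=O(\sqrt c)$ with two outputs per label.

### 5.2 Consistency Analyses

Let $\omega(z)$ be $(1+z)/2$ clipped to $[0,1]$. Given $f$ and $y$, fix an optimal $t$ in (2), constant if $m=1$, and put $\omega_j=\omega(f_j-t_j)$. We will see that the gradient of $L_m$ is $m\alpha_y(\omega_j-[\![y_j=+1]\!])_j$. Consistency would therefore follow if the $\omega_j$ were always ordered like the scores. Call $(i,j)$ a *violation* if $f_i\ge f_j$ and $\omega_i<\omega_j$.

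**Lemma 3 (Violations are local).** If $m=1$, there are no violations. In general, a violation $(i,j)$ has $y_i\ne y_j$, and at most $m$ relevant and at most $m$ irrelevant labels have their score in $[f_j,f_i]$.

**Theorem 3 (Regret bounds).** Put $\iota_1=0$ and $\iota_m=4m/c$ for $m\ge2$. For every $P$ and all measurable predictors,
$$\mathrm{Reg}^{pr}(f)\le\iota_m+c\sqrt{\mathrm{Reg}_{L_m}(f)/m},\qquad\mathrm{Reg}^{pr}(\psi_{ms}\circ v)\le c^{5/2}\sqrt{\mathrm{Reg}_{L_{ms}}(v)}.$$
Thus $L_1$ and the multi-scale surrogate are consistent, and $L_m$ has inconsistency at most $4m/c$.

The proofs are in Appendix B.

### 5.3 The Price of Consistency

Our main theorem covers every consistent convex surrogate with about $c$ outputs. A surrogate with fewer outputs can be padded to $d=c$.

**Theorem 4 (Impossibility).** Let $(L,\psi)$ be a consistent convex surrogate with $d\ge c$ outputs. Put $k=4(d-c+2)$ and assume $k\le c/8$. There is a finitely supported $P$, with features in the unit ball of $\mathbb R^k$, such that:

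1. some affine $f$, with coefficients of norm at most $9\sqrt k$, has $R_{pa}(f)\le5k/c$;
2. constant predictors approach the infimum of $R_L$ over affine predictors;
3. every affine minimizing sequence has $\liminf_nR^{pr}(\psi\circ v_n)\ge1/5$.

In particular, $\Gamma\ge c/(100(d-c+2))$.

For $d=c$, the good predictor has bounded norm. By the stability bound in Appendix A.3, the regularized pairwise algorithm then has expected risk $40/c+O(1/\sqrt n)$, with an absolute constant. Any method that drives the consistent surrogate risk to its infimum ends with risk at least $1/5$. By item 2, adding a ridge penalty of any strength on the slopes to the population objective does not help.

For label-symmetric losses, the conflict extends to approximate consistency and to sparse labels.

**Theorem 5 (Approximate consistency).** Let $m\ge1$ and $7m\le K\le c-m$ be integers, and put
$$\nu=\frac1{8m(c-m)+2K(c-K)}.$$
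Let a label-symmetric convex surrogate, with any decoder, have inconsistency at most $\nu m^2$. There is a finitely supported $P$ on $[-1,1]\times\mathcal Y$, with $|S_y^+|\in\{m,K\}$, such that every affine minimizing sequence satisfies
$$\liminf_nR^{pr}(\psi\circ v_n)\ge\tfrac85\nu mK,\qquad\text{while}\qquad\inf_{f\text{ affine}}R_{pa}(f)\le41\nu m^2 .$$
A single $P$ works for all consistent label-symmetric convex surrogates.

The example in Section 1 is the case $m=1$, $K=c-1$. With $m=1$ and general $K\ge7$, consistency costs a factor of at least $K/26$ even when no instance has more than $K$ relevant labels.

**Corollary 1 (Optimal trade-off).** Let $\Gamma^*(\iota)$ be the infimum of $\Gamma$ over label-symmetric convex surrogates with inconsistency at most $\iota$. If $\iota+1/c\le1/80$, then
$$\frac1{300\,(\iota+1/c)}\le\Gamma^*(\iota)\le\frac{36}{\iota+1/c}.$$

The proofs are in Appendix C. The upper bound is achieved by the capped losses.

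## 6 Conclusion and Discussion

We have answered the question of [1] when tightness refers to the whole guarantee of the pairwise loss, including its risk term. With one output per label, convex consistency costs a factor $\Theta(c)$. With logarithmically many outputs per label, it costs $O(\log c)$.

The lower bounds are worst-case statements about surrogate minimization over linear classes. They do not rule out choosing between separately trained models by validation, and they do not identify the cause of the gap on a particular benchmark. We have not evaluated the new losses experimentally. It remains open whether $O(c)$ outputs allow a constant factor, and whether the factor $\Omega(K)$ for sparse labels is tight.

## Appendix A: Generalization Analyses

### A.1 Proof of Lemma 1

The objective in (2) is jointly convex in $(f,t)$ and invariant under relabeling, so $L_m$ is convex and label-symmetric. Clipping each $t_j$ to $[\min_if_i-1,\max_if_i+1]$ increases no term, so the minimum is attained.

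We have $-\ell'(z)=1-\omega(z)=\omega(-z)$. Hence $t$ is optimal exactly when there are weights $\xi_{pq}\in[0,1]$ such that
$$\begin{gathered}\xi_{pq}=1\ \text{ if }t_q>t_p,\qquad\xi_{pq}=0\ \text{ if }t_q<t_p,\\ z_p:=\sum_q\xi_{pq}=m(1-\omega_p),\qquad z_q:=\sum_p\xi_{pq}=m\omega_q.\end{gathered}\tag{3}$$
In particular, $0\le z_j\le m$.

For $m=1$, choose $\tau$ with $\sum_j\omega(f_j-\tau)=|S_y^+|$ and set $t=\tau\mathbf 1$. The numbers $1-\omega_p$ and the numbers $\omega_q$ then have the same sum $\sigma$. The weights $\xi_{pq}=(1-\omega_p)\omega_q/\sigma$, or $\xi=0$ if $\sigma=0$, satisfy (3).

The derivative $\ell'$ is $\frac12$-Lipschitz. Keeping $t$ fixed therefore gives
$$L_m(f+u,y)\le L_m(f,y)+m\alpha_y\sum_j\big(\omega_j-[\![y_j=+1]\!]\big)u_j+\frac{m\alpha_y}4\|u\|^2 .\tag{4}$$
With convexity, this shows that the gradient exists and has entries $-\alpha_yy_jz_j$. Let $a=\min\{|S_y^+|,|S_y^-|\}$. Since $\sum_jz_j=2\sum_{p,q}\xi_{pq}\le2ma$, the squared norm of the gradient is at most
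$$2m^2a\alpha_y^2=\frac{2m^2}{a(c-a)^2}\le\frac{8m^2}{c^2}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

For the first inequality, evaluate (2) at the scores $2f$ with $t=2f-y$.

Call $(p,q)$ *inverted* by $f$ if $f_p\le f_q$. Let $B$ be a set of inverted pairs in which every label occurs at most $D$ times, where $D\ge m/2$. We claim that
$$\alpha_y|B|\le\frac{2D}mL_m(f,y).\tag{5}$$
Put $\xi_{pq}=m/(2D)$ on $B$ and $\xi_{pq}=0$ elsewhere. These weights lie in $[0,1]$, and their row and column sums $z_j$ are at most $m/2$. We have $m\ell(u)\ge z_j(1-u)-z_j^2/m$ and $(t_q-t_p)_+\ge\xi_{pq}(t_q-t_p)$. When these bounds are inserted in (2), the thresholds cancel:
$$\frac{L_m(f,y)}{\alpha_y}\ge\sum_jz_j\Big(1-\frac{z_j}m\Big)+\sum_{p,q}\xi_{pq}(f_q-f_p)\ge\frac12\sum_jz_j=\frac{m|B|}{2D}.$$
This proves (5). Taking $D=c$ gives the second inequality.

For the third, we split the pairs misordered by $\psi_{ms}(v)$ into two groups.

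**Pairs within a component.** These are inverted by $f^{H-1}$. Since $c\le sm_{H-1}$, (5) bounds their contribution by $2sL_{m_{H-1}}(f^{H-1},y)$.

**Pairs across components.** Let $I$ be the bipartite graph of pairs $(p,q)$ such that the component of $q$ precedes that of $p$. On each side of $I$, the neighborhoods are nested. If $(p,q)\in I$, there is no arc $p\to q$, so
$$\rho_0(q)<\rho_0(p),\qquad\rho_h(q)<\rho_h(p)+2m_h\quad(h\ge1).\tag{6}$$
Assign each edge to an endpoint of larger or equal degree. Give a label level $0$ if its degree lies in $[1,3m_1)$, and level $h\ge1$ if it lies in $[3m_h,3m_{h+1})$. All levels are below $H$. Let $C_h$ be the set of relevant labels of level $h$ that are assigned an edge, and suppose it is nonempty.

Take $p\in C_h$ of least degree and an edge $(p,q)$ assigned to it. By nestedness, $q$ is adjacent to all of $C_h$. Hence
$$|C_h|\le\deg q\le\deg p<3sm_h .$$
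By (6), at least a third of the edges at each label of $C_h$ are inverted by $f^h$. In the set of these inverted edges, every label occurs at most $3sm_h$ times. So (5) gives
$$\alpha_y\sum_{p\in C_h}\deg p\le18sL_{m_h}(f^h,y).$$
The same argument applies to the irrelevant labels. Summing over $h$ gives $\alpha_y|I|\le36sL_{ms}(v,y)$, and adding the first group completes the proof. $\blacksquare$

### A.3 Proof of Theorems 1 and 2

By Lemma 2, the infimum of $R_{L_m}$ over affine predictors is at most twice that of $R_{pa}$. For $L_{ms}$ the corresponding factor is $2H$. The other two inequalities of Lemma 2 now give the bounds on $\Gamma$.

We use the following stability bound [14, Corollary 13.8]. If a loss is convex and $\beta$-Lipschitz in $W$, the minimizer $\hat W$ of the empirical risk plus $\lambda\|W\|^2$ satisfies, for every $W$,
$$\mathbb E\,R(\hat W)\le R(W)+\lambda\|W\|^2+\frac{2\beta^2}{\lambda n}.$$
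Apply it with $\beta=\sqrt8\,mr/c$ and $\lambda=\lambda_m$, and compare with $2W$ for $\|W\|\le\Lambda$. This gives
$$\mathbb E\,R_{L_m}(f_{\hat W})\le2\,\mathrm{OPT}+\frac{16m\Lambda r}{c\sqrt n}.$$
Multiplying by $2c/m$ proves Theorem 1. For Theorem 2, sum over $m=m_h$, use $\sum_{h<H}m_h\le2c$, and multiply by $38s$. $\blacksquare$

## Appendix B: Consistency Analyses

### B.1 Proof of Lemma 3

Since $\omega$ is nondecreasing, every violation $(i,j)$ has $t_i>t_j$. This settles the case $m=1$.

If $i$ and $j$ are both irrelevant and $t_i>t_j$, then (3) gives $\xi_{pi}\ge\xi_{pj}$ for all $p$, so $\omega_i\ge\omega_j$. If both are relevant, then $\xi_{iq}\le\xi_{jq}$ for all $q$, and again $\omega_i\ge\omega_j$. So no violation occurs within a class.

The reflection $(f,y,t)\mapsto(-f,-y,-t)$ preserves (2), exchanges the classes and reverses violations. It therefore suffices to bound the size of $J=\{q:f_j\le f_q\le f_i\}$.

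**Case 1: $i$ is irrelevant and $j$ is relevant.** Each $q\in J$ has $\omega_q\le\omega_i<\omega_j$. So $(q,j)$ is a violation, $t_q>t_j$, and $\xi_{jq}=1$. Thus $|J|\le z_j\le m$.

**Case 2: $i$ is relevant and $j$ is irrelevant.** Each $q\in J$ has $\omega_q\ge\omega_j>\omega_i$, so $t_q<t_i$. Define
$$A=\{p:t_p<t_i\},\qquad B=\{q:t_q\ge t_i\}.$$
All the weight at $i$ goes to $B$, so $|B|\ge z_i=m(1-\omega_i)>0$. Also $\xi=1$ on $A\times B$. Hence $|A|\le m$, and each $p\in A$ has weight at most $m-|B|\le m\omega_i$ outside $B$. The labels of $J$ lie outside $B$ and receive weight only from $A$. Therefore
$$|J|\,m\omega_j\le\sum_{q\in J}z_q\le m\cdot m\omega_i ,$$
which gives $|J|<m$. $\blacksquare$

### B.2 Proof of Theorem 3

By Jensen's inequality, it suffices to treat one conditional distribution $Q$. Put $\bar\omega_j=\sum_yQ(y)\alpha_y\omega_j(f,y)$ and $e=\bar\omega-\Delta(Q)$. Average (4) over $Q$, use $\alpha_y\le1/(c-1)$, and take $u=-2(c-1)e$. This gives
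$$\mathrm{Reg}_{L_m}(f|Q)\ge m(c-1)\|e\|^2.\tag{7}$$

**Capped losses.** By (1) and the convexity of $z\mapsto z_+$,
$$\mathrm{Reg}^{pr}(f|Q)\le\sum_yQ(y)\alpha_y\sum_{i,j:\,f_i\ge f_j}(\omega_j-\omega_i)_++\sum_{i<j}|e_i-e_j|.$$
Each violation contributes at most $1$ to the inner sum, and other pairs contribute nothing. A fixed label is the first member of at most $m$ violations: apply Lemma 3 to its partner of lowest score. Likewise, it is the second member of at most $m$. Every violation meets both classes, so there are at most $2m\min\{|S_y^+|,|S_y^-|\}$ violations, and none if $m=1$. The first term is thus at most $\iota_m$. The second is at most $(c-1)\sqrt c\,\|e\|$, and (7) gives the claim.

**Multi-scale loss.** Let $\epsilon=\mathrm{Reg}_{L_{ms}}(v|Q)$, which is the sum of the regrets of the $f^h$. Suppose $f^h$ produces the arc $i\to j$. Then $f_i^h\ge f_j^h$, and either $h=0$ or at least $2m_h+1$ labels have their score in $[f_j^h,f_i^h]$. By Lemma 3, $\omega_i\ge\omega_j$ for every $y$. So (7) gives
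$$\Delta_j-\Delta_i\le2\sqrt{\epsilon/(c-1)}.$$
If the decoder puts $i$ above $j$, there is a directed path from $i$ to $j$ with at most $c-1$ arcs. Hence $\Delta_j-\Delta_i\le2\sqrt{(c-1)\epsilon}$. Summing over the $\binom c2$ pairs in (1) finishes the proof. $\blacksquare$

## Appendix C: The Price of Consistency

### C.1 Certificates

Minimizers of $L$ need not exist, so we work with dual solutions. Let $Q$ be a positive measure with support $Z\subseteq\mathcal Y$, and put
$$a_y(g)=\inf_v\{L(v,y)-\langle g,v\rangle\}.$$
This function is concave and upper semicontinuous. A *certificate* for $Q$ is a family $(g_y)_{y\in Z}$ in $\mathbb R^d$ with
$$\sum_yQ(y)g_y=0,\qquad\sum_yQ(y)a_y(g_y)\ge R_L^*(Q).\tag{8}$$
The first condition forces equality in the second. The certificates form a convex set.

This set is nonempty. Indeed, $\varphi((u_y)_y)=\inf_v\sum_yQ(y)L(v+u_y,y)$ is finite and convex, so it has a subgradient $(Q(y)g_y)_y$ at $0$. Adding a common vector to all $u_y$ leaves $\varphi$ unchanged, which gives the first condition. The second follows by taking the infimum over $u$ in
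$$\sum_yQ(y)\big(L(u_y,y)-\langle g_y,u_y\rangle\big)\ge\varphi(u)-\sum_yQ(y)\langle g_y,u_y\rangle\ge\varphi(0).$$

Part (a) of the next lemma is the flat argument of [6, 7]. Part (b) turns it into a learning problem.

**Lemma C.1.** Let $g$ be a certificate for $Q$.

(a) If $\mu\in\mathbb R^Z$ satisfies $\sum_y\mu(y)g_y=0$ and $Q+\mu\ge0$, then every minimizing sequence for $R_L(\cdot|Q)$ is one for $R_L(\cdot|Q+\mu)$.

(b) Let $Q$ be a probability distribution, let feature vectors $(x_y)_{y\in Z}$ satisfy $\sum_yQ(y)g_yx_y^\top=0$, and let $\eta\in(0,1)$. Draw $y,y'$ independently from $Q$. Set $x=x_y$ with probability $1-\eta$ and $x=x_{y'}$ otherwise. Under this law of $(x,y)$, constant predictors approach the affine infimum of $R_L$. Moreover, every affine minimizing sequence has $\mathrm{Reg}_L(v_n(x_y)|Q)\to0$ for all $y\in Z$.

*Proof.* Let $D_y(v)=L(v,y)-\langle g_y,v\rangle-a_y(g_y)\ge0$. By (8), $\mathrm{Reg}_L(v|Q)=\sum_yQ(y)D_y(v)$. So every $D_y$ tends to $0$ along a minimizing sequence. The risk $R_L(v|Q+\mu)$ is a constant plus $\sum_y(Q+\mu)(y)D_y(v)$, which proves (a).

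In (b), $\mathbb E\langle g_y,v(x)\rangle=0$ for every affine $v$, in both components of the mixture. Hence
$$R_L(v)=R_L^*(Q)+\mathbb E\,D_y(v(x))\ge R_L^*(Q)+\eta\sum_{y'}Q(y')\,\mathrm{Reg}_L(v(x_{y'})|Q).$$
Constant predictors approach $R_L^*(Q)$, and both claims follow. $\blacksquare$

### C.2 Proof of Theorem 4

Note that $k\ge8$ and $c\ge64$. Let $T=[k]$. Let $y^j$ be the label vector in which only $j$ is relevant, and put $Z=\{\pm y^j:j\in[c]\}$. Set $\epsilon=c^{-2}$ and
$$\mathcal B=\Big\{b\in[0,1]^T:\sum_ib_i=k/2\Big\},$$
with the convention $b_j=0$ for $j\notin T$. For $b\in\mathcal B$, define
$$Q_b(y^j)=[\![j\in T]\!]+b_j+\epsilon,\qquad Q_b(-y^j)=b_j+\epsilon .$$
This measure has total mass $M=2k+2/c$. For any $\mu\in\mathbb R^Z$,
$$(c-1)\Delta_j(\mu)=\mu(y^j)-\mu(-y^j)+\sum_i\mu(-y^i).\tag{9}$$
So $\Delta(Q_b)$ is constant on $T$, constant on its complement, and strictly larger on $T$.

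**Step 1: for every certificate $g$ of $Q_b$, the vectors $g_{y^i}+g_{-y^i}$ span at most $k/4$ dimensions.**

Define $G\mu=\sum_y\mu(y)g_y$. Let $\mathcal M$ be the space of $\mu\in\mathbb R^Z$ for which $\Delta(\mu)$ is constant on $T$ and constant on its complement. The map $\Delta:\mathbb R^Z\to\mathbb R^c$ is onto, so $\dim\mathcal M=c+2$.

We claim that $\ker G\subseteq\mathcal M$. Otherwise, some $\mu\in\ker G$ has $\Delta_i(\mu)\ne\Delta_j(\mu)$ for two labels tied under $Q_b$. Scale $\mu$ so that both $Q_b+\mu$ and $Q_b-\mu$ are positive. By Lemma C.1(a), these measures share a minimizing sequence. After normalizing them, consistency and (1) force the decoder eventually to rank $i$ both strictly above and strictly below $j$ along that sequence. This is a contradiction.

Since $\dim\ker G\ge2c-d$, we get $\dim G(\mathcal M)\le d-c+2=k/4$. By (9), each $\delta_{y^i}+\delta_{-y^i}$ lies in $\mathcal M$, which completes the step.

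**Step 2: choosing $b$.**

Let $N=N(b,g)$ be the $d\times k$ matrix with columns $b_i(g_{y^i}+g_{-y^i})$, $i\in T$. We find $b\in\mathcal B$, a certificate $g$ for $Q_b$, and a symmetric $k\times k$ matrix $\Pi$ such that
$$N\Pi=0,\qquad0\preceq\Pi\preceq I,\qquad\Pi_{ii}\ge\tfrac12\quad(i\in T).\tag{10}$$
The idea is to rescale the columns so that none dominates, in the spirit of [23]. A fixed point is needed because $g$ depends on $b$.

Let $C$ bound $L$ on the unit ball. Then $a_y(g_y)\le C-\|g_y\|$, so (8) and $R_L^*\ge0$ give $\epsilon\sum_y\|g_y\|\le CM$. All certificates of all $Q_b$ therefore lie in one compact ball $\mathcal K$. The function $R_L^*$ is finite and concave on the open positive orthant, hence continuous. Together with the upper semicontinuity of $a_y$, this shows that the map from $b$ to its set of certificates has a closed graph.

For $\gamma>0$, put $\Pi^\gamma=\gamma(N^\top N+\gamma I)^{-1}$, which is continuous in $(b,g)$. On $\mathcal B\times\mathcal K$, consider
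$$(b,g)\ \mapsto\ \Big(\operatorname*{arg\,max}_{b'\in\mathcal B}\sum_ib_i'\,\Pi^\gamma_{ii}(b,g)\Big)\times\{\text{certificates for }Q_b\}.$$
This correspondence maps a compact convex set to itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem [22], it has a fixed point. At that point $0\preceq\Pi^\gamma\preceq I$, and Step 1 gives $\operatorname{tr}\Pi^\gamma\ge3k/4$.

If $b_i=0$, the $i$th column of $N$ vanishes and $\Pi^\gamma_{ii}=1$. If $b_i>0$, the optimality of $b$ gives $\Pi^\gamma_{jj}\le\Pi^\gamma_{ii}$ for every $j\in T$ with $b_j<1$. There are at least $k/2$ such $j$, so
$$\frac{3k}4\le\frac k2\,\Pi^\gamma_{ii}+\frac k2 .$$
In both cases $\Pi^\gamma_{ii}\ge1/2$.

Finally, $\|N\Pi^\gamma\|_{\rm op}\le\sup_{\sigma\ge0}\sigma\gamma/(\sigma^2+\gamma)=\sqrt\gamma/2$. Let $\gamma\to0$ and pass to a convergent subsequence of $(b,g,\Pi^\gamma)$. Its limit satisfies (10).

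**Step 3: the distribution.**

Let $\pi_i$ be the $i$th column of $\Pi$, so that $\|\pi_i\|\le1$. Define
$$x_{\pm y^i}=\frac{b_i}{Q_b(\pm y^i)}\,\pi_i\quad(i\in T),\qquad x_{\pm y^j}=0\quad(j\notin T).$$
Then $\sum_yQ_b(y)g_yx_y^\top=N\Pi=0$. Let $P$ be the law in Lemma C.1(b), with $Q=Q_b/M$ and $\eta=1/(9c)$. That lemma gives item 2.

By the same lemma, consistency and (1), every affine minimizing sequence eventually ranks $T$ strictly above its complement at every $x_y$. On the label vector $-y^i$ with $i\in T$, it then misorders at least $c-k$ of the $c-1$ pairs. Its risk is eventually at least
$$(1-\eta)\cdot\frac{k/2}M\cdot\frac{c-k}{c-1}\ge\frac{575}{576}\cdot\frac{128}{513}\cdot\frac78>\frac15 .$$
This proves item 3.

**Step 4: a good affine predictor.**

Put $f_j(x)=3-4x_j/\Pi_{jj}$ for $j\in T$, and $f_j=0$ otherwise. The coefficients have norm at most $\sqrt{73k}$. For $i\ne j$, the inequality $\Pi^2\preceq\Pi$ gives
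$$\Pi_{ji}^2\le\Pi_{jj}(1-\Pi_{jj})\le\Pi_{jj}^2 .$$
So all scores lie in $[-1,7]$ on the support of $P$, and $L_{pa}\le9$ there. The noiseless examples $(x_y,y)$ are of three kinds.

- For $y=y^i$ with $i\in T$, we have $b_i/Q_b(y^i)\le1/2$. The scores on $T$ lie in $[1,5]$, so $L_{pa}\le5(k-1)/(c-1)$.
- For $y=-y^i$ with $i\in T$, we have $f_i=-1+4\epsilon/Q_b(y)$. So $L_{pa}\le(k-1)/(c-1)+4\epsilon/Q_b(y)$.
- For $y=\pm y^j$ with $j\notin T$, all scores are $0$ or $3$. So $L_{pa}\le4=4\epsilon/Q_b(y)$.

Using $8\le k\le c/8$, we conclude that
$$R_{pa}(f)\le\frac{5(k-1)}{c-1}+\frac{8c\epsilon}M+9\eta\le\Big(\frac{5k}c-\frac4c\Big)+\frac1{2c}+\frac1c\le\frac{5k}c .$$
This proves item 1. $\blacksquare$

### C.3 Proof of Theorem 5

Partition $[c]$ into blocks $T_1,T_2,U,V$ with $|T_1|=|T_2|=m$ and $|U|=K-m$. The block $V$ may be empty. For $i=1,2$, let $A_i$ be the label vector with relevant set $T_i$, and $B_i$ the one with relevant set $T_i\cup U$. Write $\alpha_A$ and $\alpha_B$ for their weights $\alpha_y$. Then
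$$Q(A_i)=4\nu/\alpha_A,\qquad Q(B_i)=\nu/\alpha_B$$
defines a probability distribution. The vector $\Delta(Q)$ equals $5\nu$ on $T_1\cup T_2$ and $2\nu$ on $U$.

**Step 1: a symmetric certificate.** Consider the group of permutations that preserve $U$, $V$ and the unordered pair $\{T_1,T_2\}$. It preserves $Q$ and $L$, so it acts on the convex set of certificates. Averaging over the group gives a certificate with $g_{\pi y}=\pi g_y$. Each $g_y$ is then constant on each block. With $w=\mathbf 1_{T_1}-\mathbf 1_{T_2}$, there are scalars $\beta_A,\beta_B$ such that
$$g_{A_1}-g_{A_2}=\alpha_A\beta_Aw,\qquad g_{B_1}-g_{B_2}=\alpha_B\beta_Bw .$$

**Step 2: comparing the scalars.** Suppose $X\beta_A+Y\beta_B=0$, where $|X|\le4\nu$ and $|Y|\le\nu$. Put
$$\mu=\frac X{\alpha_A}(\delta_{A_1}-\delta_{A_2})+\frac Y{\alpha_B}(\delta_{B_1}-\delta_{B_2}).$$
By Lemma C.1(a), the distributions $Q\pm\mu$ share a minimizing sequence. Under them, $\Delta_i-\Delta_j=\pm2(X+Y)$ for $i\in T_1$ and $j\in T_2$. By (1), the two ranking regrets of any score vector sum to at least $2m^2|X+Y|$. So the inconsistency is at least $m^2|X+Y|$.

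If $|\beta_B|>2|\beta_A|$, take $X=2\nu$ and $Y=-2\nu\beta_A/\beta_B$. Then $|X+Y|>\nu$, contrary to the hypothesis. Hence $\beta_B=4\theta\beta_A$ for some $|\theta|\le1/2$.

For a consistent surrogate, take $(X,Y)$ to be a small multiple of $(\beta_B,-\beta_A)$. This gives $\beta_A=\beta_B$, so $\theta=1/4$ works for all consistent surrogates.

**Step 3: the distribution.** Set
$$x_{A_1}=-\theta,\qquad x_{A_2}=\theta,\qquad x_{B_1}=1,\qquad x_{B_2}=-1 .$$
Then $\sum_yQ(y)g_yx_y=\nu(\beta_B-4\theta\beta_A)w=0$. Let $P$ be the law in Lemma C.1(b) with $\eta=\nu m^2/9\le1/504$.

Consider the scores $3+4x$ on $T_1$, $3-4x$ on $T_2$, $0$ on $U$ and $-1$ on $V$. They have zero pairwise loss at $(x_{B_i},B_i)$. At $(x_{A_i},A_i)$, only the $m^2$ pairs between $T_1$ and $T_2$ contribute, each at most $5\alpha_A$. All scores lie in $[-1,7]$. Thus
$$R_{pa}\le40\nu m^2+9\eta=41\nu m^2 .$$

Now take an affine minimizing sequence. By Lemma C.1(b), its decoded scores at $x_{B_1}$ have ranking regret at most $\nu m^2+o(1)$ under $Q$. Placing a label of $U$ above a label of $T_2$ costs $3\nu$ in (1). So at most $m^2/3+o(1)$ pairs of $U\times T_2$ are ordered this way, with ties counted as one half. The remaining pairs of $U\times T_2$ are errors for $B_1$. The same argument applies to $B_2$. Since $K\ge7m$,
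$$\liminf_nR^{pr}(\psi\circ v_n)\ge(1-\eta)\,2\nu m\Big(K-\frac{4m}3\Big)\ge(1-\eta)\,\frac{34}{21}\,\nu mK\ge\frac85\,\nu mK.\qquad\blacksquare$$

### C.4 Proof of Corollary 1

For the lower bound, take $m=\lfloor10c\iota\rfloor+1$ and $K=c-m$. Then $m\le10c(\iota+1/c)\le c/8$, and $\nu m^2=m/(10(c-m))>\iota$. Theorem 5 gives
$$\Gamma\ge\frac{8K}{205\,m}\ge\frac7{2050\,(\iota+1/c)}\ge\frac1{300\,(\iota+1/c)} .$$

For the upper bound, take $m=\max\{1,\lfloor c\iota/4\rfloor\}$. By Theorem 3, $L_m$ has inconsistency at most $\iota$. Since $c\iota+1\le9m$, Theorem 1 gives $\Gamma\le4c/m\le36/(\iota+1/c)$. $\blacksquare$
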